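# The Wasserstein Tower

Claude

*Autonomous unpublished manuscript*

### Dimension-Free Guarantees for Latent Space Models of Partially Observable Environments

## Abstract

Latent space models of Partially Observable Markov Decision Processes (POMDPs) can be trained with Wasserstein losses, but their value guarantees measure the error in total variation. When the latent state has $n$ coordinates, such guarantees require an error per coordinate of order $1/n$. We determine what a small error per coordinate implies for latent models with local dynamics on a grid. The environment is arbitrary, and we assume no mixing, filter stability or decay of correlations. If the Wasserstein loss is $L$ and each coordinate is sensed with probability $p$, then the optimal discounted values of the two models differ, on average over $p$, by at most $2^{-\Omega(\log^*(1/L))}$, whatever $n$ is. This rate is optimal: the required accuracy is a tower of exponentials, with one level per time step. We also show that, given any informative extra sensor, policies with a bounded receptive field compete with all history-dependent policies. Finally, arranging the sensors in walls reduces the tower to a single exponential.

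## 1 Introduction

An agent in a POMDP does not see the state of its environment, so it has to act on a *belief* inferred from its history. Computing this belief requires a model. When states can be inspected during training, one can learn a *latent space model* of the hidden dynamics and use it in place of the environment. The question is then how accurate this model has to be.

For fully observable environments, the value error of a Lipschitz latent model is linear in its Wasserstein loss, in any dimension (Gelada et al., 2019). The *Wasserstein Belief Updater* (WBU) of Avalos et al. (2024) brings such losses to POMDPs. Its value bounds hold in a limit where the latent metric is discrete, so that the Wasserstein distance is the total variation. This matters because latent states are vectors. A model that mispredicts one coordinate in a thousand can be at total variation almost $1$ from the truth. One would like a guarantee in terms of the *fraction* of mispredicted coordinates. The obstacle is that a few wrong coordinates can change what the agent knows, and Bayes' rule can spread this change over the whole belief.

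In this paper, we settle the question for latent models whose coordinates interact locally on a grid, as in a convolutional transition model. *A dimension-free guarantee holds at most sensing rates, and its optimal form is a tower of exponentials.* Specifically, we prove the following.

- The optimal values of the environment and of the latent model are close on average over the sensing rate, uniformly in the dimension (Theorem 3.1).
- Given an arbitrarily weak informative extra sensor, the best policy with a bounded receptive field, computed in the latent model, competes with *every* policy of the original environment (Theorem 3.2).
- For horizon $H$, the inverse loss and the receptive field in these statements are towers of height about $H$, and both must be (Theorem 3.3).
- Local environments can be learned from a number of episodes independent of the dimension (Corollary 4.1), and a better placement of the sensors removes the tower (Theorem 4.2).

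The tower comes from acting on beliefs. A decision may depend on the belief over a region of size $k$. That belief may depend on observations at a distance exponential in $k$, and an earlier decision may control whether those observations are made. We show that the scale can grow in this way at every step, and cannot grow faster.

**Other related work.** Simulation bounds for POMDPs with state access use total variation (Lee et al., 2023; Cai et al., 2024). Kara and Yüksel (2020) prove continuity under weak convergence on a fixed state space. Approximate information states (Subramanian et al., 2022) allow Wasserstein errors, at the price of a regularity constant of the value function. Dimension-free filtering bounds assume weak interactions (Boyen and Koller, 1998; Rebeschini and van Handel, 2015a), and filters can otherwise undergo phase transitions (Rebeschini and van Handel, 2015b). Qu et al. (2020) use the locality of the values of local policies in networked MDPs. The observability constant of Golowich et al. (2022) can be exponentially small in $n$ here.

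The closest result is due to El Alaoui and Montanari (2021): a little side information makes local algorithms near-optimal for *static estimation* on amenable graphs. Like them, we use the pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Our lower bound combines the planar surface code (Bravyi and Kitaev, 1998), its analysis by percolation (Stace et al., 2009), masking against probes (Ishai et al., 2003), and conditional disclosure of secrets (Gertner et al., 2000). To our knowledge, the guarantee for optimal control and its tower lower bound are new.

## 2 Background

### 2.1 Discrepancy Measures

We write $d_{TV}$ for total variation, $D_{\mathrm{KL}}$ for Kullback–Leibler divergence and $I$ for mutual information, the last two in nats. Pinsker's inequality states that $2d_{TV}^2\le D_{\mathrm{KL}}$.

Let $\Lambda\subset\mathbb Z^d$ be a set of $n$ *sites*, and let $B(v,\rho)=\{w\in\Lambda:\|w-v\|_\infty\le\rho\}$. The distance between two vectors indexed by $\Lambda$ is the fraction of sites at which they differ. We write $\mathcal W$ for the associated Wasserstein distance, so that $\mathcal W\le d_{TV}\le n\mathcal W$.

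Set $\mathrm{tow}_0(m)=m$, $\mathrm{tow}_{j+1}(m)=2^{\mathrm{tow}_j(m)}$ and $\mathrm{tow}(j)=\mathrm{tow}_j(1)$. Let $\log^*m$ be the largest $j$ with $\mathrm{tow}(j)\le m$, or $0$ if there is none.

### 2.2 Acting under Partial Observability

Fix alphabets $\Sigma,A,\Omega$ of size at most $q$.

**The environment** $\mathcal P$ has a standard Borel state space $\mathcal S$, an initial state $s_0$, actions in $A^\Lambda$ and observations in $\Omega^\Lambda$. Its kernels $\mathbf P_t(s',o'\mid s,a)$ and rewards $\mathcal R_t(s,a)\in[0,1]$ are arbitrary. A policy chooses $a_t$ from the history $h_t=(a_0,o_1,\dots,a_{t-1},o_t)$. We write $h_{t,C}$ for the restriction of this history to a set of sites $C$.

**Values.** For a discount $\gamma\in(0,1)$, let
$$V_H(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t<H}\gamma^t\mathcal R_t(s_t,a_t),\qquad V=V_\infty .$$
Then $0\le V-V_H\le\gamma^H$. A star denotes the supremum over policies, for which deterministic policies suffice.

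### 2.3 Latent Space Modeling

A *latent model* $\bar{\mathcal P}$ is a POMDP with state space $\Sigma^\Lambda$ and the same actions and observations as $\mathcal P$. It is linked to $\mathcal P$ by an embedding $\phi:\mathcal S\to\Sigma^\Lambda$ and starts at $\phi(s_0)$. In $\mathcal P$ we write $x_t=\phi(s_t)$. Bars denote quantities of the latent model.

**Radars.** A *radar of rate $p$* shows each $x_{t,v}$ independently with probability $p$. It resembles the random mask in the noisy SpaceInvaders experiment of Avalos et al. (2024). We write $V^\star(p)$ and $\bar V^\star(p)$ for the optimal values when this radar is added to the observations. Both are nondecreasing in $p$.

## 3 Trusting the Dynamics

### 3.1 Local Models and Local Policies

Our structural assumption concerns only the latent model.

**Assumption 1 (Local latent model).** Given $(x,a)$, the pairs $(x'_v,o'_v)$ are independent across sites under $\bar{\mathbf P}_t$, and the law of each depends only on $(x,a)$ restricted to $B(v,1)$. The reward is $\bar{\mathcal R}_t=\frac1n\sum_v\bar r_{t,v}$, where $\bar r_{t,v}\in[0,1]$ depends on the same restriction.

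The local kernels may vary with $t$ and $v$, and they may be deterministic.

**Probes.** A *$\kappa$-probe*, with $\kappa>0$, is a Markov kernel $\mathcal K$ from $\Sigma$ to a standard Borel space such that $\|\nu\mathcal K\|_1\ge\kappa\|\nu\|_1$ for every signed measure $\nu$ on $\Sigma$. It produces extra readings $y_{t,v}\sim\mathcal K(\cdot\mid x_{t,v})$, independently given the states. A radar of rate $\delta$ is a $\delta$-probe. If $\Sigma\subset\mathbb R$, a reading with Gaussian noise of any finite variance is a probe, because shifted Gaussians are linearly independent.

**Local policies.** A decision rule has *radius* $\rho$ if each $a_{t,v}$ is a function of $(h_t,y_t)$ restricted to $B(v,\rho)$. Let $\Pi_\rho$ be the set of policies whose rules all have radius $\rho$. These policies read the probe. The benchmark $V_H^\star$ is the optimal value *without* the probe.

### 3.2 Losses and Guarantees

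Let $\phi\mathbf P_t(\cdot\mid s,a)$ be the law of $(\phi(s'),o')$. We use transition and reward losses as in Gelada et al. (2019) and Avalos et al. (2024):
$$L_{\mathbf P}=\sup_{t,\pi}\mathbb E_\pi\,\mathcal W\big(\phi\mathbf P_t(\cdot\mid s_t,a_t),\bar{\mathbf P}_t(\cdot\mid x_t,a_t)\big),\qquad
L_{\mathcal R}=\sup_{t,\pi}\mathbb E_\pi\big|\mathcal R_t(s_t,a_t)-\bar{\mathcal R}_t(x_t,a_t)\big| .$$
Since we compare optimal values, the supremum ranges over all randomized policies, including those that read $x_0,\dots,x_t$. Set $L=\max(L_{\mathbf P},L_{\mathcal R})$. For horizon $H$, only the steps $t<H$ need to be counted.

**Theorem 3.1 (Model quality).** *There is a constant $c=c(d,q,\gamma)$ such that, for every $n$, every environment and every local latent model,*
$$\int_0^1\big|V^\star(p)-\bar V^\star(p)\big|\,dp\;\le\;c\,\gamma^{\lambda-\log^*\lambda},\qquad\lambda=\log^*(1/L).$$
*The integral is zero if $L=0$.*

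**Theorem 3.2 (Representation quality).** *Fix a $\kappa$-probe, a horizon $H\ge1$ and $\eta\in(0,1)$, and let*
$$T=\mathrm{tow}_H\Big(c_d\log\frac{2qH}{\kappa\eta}\Big),$$
*where $c_d$ depends only on $d$. There is a radius $\rho\le T$, depending only on $d,q,\kappa,H,\eta$, such that every environment and local latent model with $L\le1/T$ satisfy:*

1. *$|V_H(\sigma)-\bar V_H(\sigma)|\le\eta$ for all $\sigma\in\Pi_\rho$;*
2. *$\sup_{\sigma\in\Pi_\rho}\bar V_H(\sigma)\ge V_H^\star-\eta$.*

*Hence, if $\sigma\in\Pi_\rho$ maximizes $\bar V_H$ over $\Pi_\rho$ up to $\eta$, then $V_H(\sigma)\ge V^\star_H-3\eta$.*

Theorem 3.1 justifies using the latent model to predict what can be achieved. Theorem 3.2 says which part of the history each site needs, and how to obtain a policy that transfers. The proofs are in Appendices A and B. The next theorem, proved in Appendix C, shows that the towers are unavoidable.

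**Theorem 3.3 (Tightness).** *Let $K\ge1$ and $g=(1-\gamma)(\gamma/2)^{K+2}$. On a rectangle of $\mathbb Z^2$, with $q=64$, there are a local latent model and finitely many local environments $\mathcal P^\theta$, each with $L\le1/\mathrm{tow}(K+1)$, with the following properties. The environments have a common optimal value $V^\star$ at all radar rates. Every policy $\pi$ that uses a radar of rate at most $1/64$ satisfies*
$$\bar V(\pi)=\operatorname{avg}_\theta V^\theta(\pi)\le V^\star-g .$$
*Moreover, let the probe be such a radar. If $\sigma\in\Pi_\rho$ has $V^\theta(\sigma)\ge V^\star-g/2$ for some $\theta$, then $\rho+1\ge2^{-O_\gamma(K)}\sqrt{\mathrm{tow}(K+1)}$.*

For $d\ge2$ and $q\ge64$, the worst case of the integral in Theorem 3.1, over models with loss at most $L$, is therefore
$$2^{-\Theta(\log^*(1/L))}.$$
At accuracy $\eta=2^{-c'H}$, for a large enough constant $c'$, the optimal height of the tower in Theorem 3.2 lies between $H-O(1)$ and $H+O(\log^*H)$. The average over $\theta$ shows that no other way of extracting a policy from the latent model avoids the tower.

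*Remark 1 (Total variation).* The example has $L\le(\log_2n)/n$ and horizon $\log^*n+O(1)$. Thus an error per coordinate barely above $1/n$ can cost $2^{-O(\log^*n)}$ in value. At any realistic dimension, total variation guarantees cannot be improved by much without further structure.

*Remark 2 (The hypotheses).* No dimension-free bound holds at $p=0$. None holds if locality is replaced by Lipschitz continuity in the state, even on average over $p$. Appendix E gives both examples.

## 4 Learning to Act

**Training.** As in WBU, suppose that states are revealed during training. A small loss per coordinate is then attainable from a number of episodes that does not grow with $n$.

**Corollary 4.1.** *Suppose that the environment is itself local, with $\phi$ the identity and known rewards, and that the probe is a radar of rate $\delta>0$. From $N$ episodes and $O(n)$ arithmetic operations, one can find a policy $\sigma$ with $V_H(\sigma)\ge V_H^\star-3\eta$ with probability at least $1-\zeta$. Both $N$ and the implied constant depend only on $d,q,\delta,H,\eta,\zeta$.*

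**Placing the sensors.** A radar scatters its readings, and the secrets in our lower bound pass between them. For an integer $b\ge2$, call a site a *wall site* if one of its coordinates is $0$ or $1$ modulo $b$. Wall sites have density at most $2d/b$ in $\mathbb Z^d$.

**Theorem 4.2 (Walls).** *Suppose that, at every wall site, $x_{t,v}$ is a function of $o_{t,v}$, the same function in both models. Then Theorem 3.2 holds without any probe, with $T=(2qb)^{c_d}(2H/\eta)^{c_dH}$ and a radius that also depends on $b$.*

Both results are proved in Appendix D.

## 5 Conclusion

For local latent models, a small Wasserstein loss per coordinate certifies optimal control in every dimension, once a little extra sensing is allowed. The accuracy required grows by one exponential per time step, and no algorithm can avoid this. The cost depends on the geometry of the sensors: walls of any positive density reduce it to a single exponential.

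**Future work.** Our lower bound uses noiseless parity checks, and we do not know whether the tower survives when all local transition probabilities are bounded away from zero. We also leave open the case of expander graphs, and whether the average over $p$ can be replaced by a fixed $p>0$.

## References

- R. Avalos, F. Delgrange, A. Nowé, G. A. Pérez, D. M. Roijers. The Wasserstein Believer. *ICLR*, 2024. arXiv:2303.03284.
- X. Boyen, D. Koller. Tractable inference for complex stochastic processes. *UAI*, 1998.
- S. Bravyi, A. Kitaev. Quantum codes on a lattice with boundary. arXiv:quant-ph/9811052, 1998.
- Y. Cai, X. Liu, A. Oikonomou, K. Zhang. Provable partially observable reinforcement learning with privileged information. arXiv:2412.00985, 2024.
- A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Relat. Fields*, 2021.
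- C. Gelada, S. Kumar, J. Buckman, O. Nachum, M. G. Bellemare. DeepMDP. *ICML*, 2019.
- Y. Gertner, Y. Ishai, E. Kushilevitz, T. Malkin. Protecting data privacy in private information retrieval schemes. *J. Comput. Syst. Sci.*, 2000.
- N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446, 2022.
- D. Hochbaum, W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
- Y. Ishai, A. Sahai, D. Wagner. Private circuits. *CRYPTO*, 2003.
- A. D. Kara, S. Yüksel. Robustness to incorrect system models in stochastic control. *SIAM J. Control Optim.*, 2020.
- H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
- J. N. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. *ICML*, 2023.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
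- G. Qu, A. Wierman, N. Li. Scalable reinforcement learning of localized policies for multi-agent networked systems. *L4DC*, 2020.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- P. Rebeschini, R. van Handel. Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.*, 2015a.
- P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 2015b.
- T. Stace, S. Barrett, A. Doherty. Thresholds for topological codes in the presence of loss. *Phys. Rev. Lett.*, 2009.
- J. Subramanian, A. Sinha, R. Seraj, A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 2022.

# Appendix

## A Warm Up: Local Policies Have Local Values

Let $\sigma=(\sigma_0,\dots,\sigma_{H-1})$, where $\sigma_t$ has radius $\ell_t$. Define its latent value functions by $F_H=0$ and
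$$G_t(x,h,a)=(1-\gamma)\gamma^t\bar{\mathcal R}_t(x,a)+\mathbb E_{(x',o')\sim\bar{\mathbf P}_t(\cdot\mid x,a)}F_{t+1}(x',h\cdot a\cdot o'),$$
$$F_t(x,h)=\mathbb E_{y}\,G_t(x,h,\sigma_t(h,y)),$$
where $y$ is a probe reading of $x$. Note that $G_t$ involves only the rules after time $t$, and that $F_0(x_0,h_0)=\bar V_H(\sigma)$. Set
$$\rho_{H-1}=1,\qquad\rho_{t-1}=\rho_t+\ell_t+1,\qquad k_t=(2\rho_t+1)^d.\tag{1}$$

**Lemma A.1.**

(a) *We have $G_t=\frac1n\sum_vg_{t,v}$, where $g_{t,v}\in[0,1]$ depends only on $(x,h,a)$ restricted to $B(v,\rho_t)$.*

(b) *Under any policy run in $\mathcal P$, with or without the probe,*
$$\Big|\mathbb E\big[(1-\gamma)\gamma^t\mathcal R_t(s_t,a_t)+F_{t+1}(x_{t+1},h_{t+1})-G_t(x_t,h_t,a_t)\big]\Big|\le2k_tL .$$

(c) *If $\sigma\in\Pi_\rho$, then $|V_H(\sigma)-\bar V_H(\sigma)|\le2H\,(2H(\rho+1)+1)^dL$.*

*Proof.* (a) Apply the recursion to each reward term $\bar r_{\cdot,v}$ separately. Substituting $\sigma_t$ enlarges the radius of dependence by $\ell_t$, and one latent transition enlarges it by $1$. The discount weights sum to at most $1$.

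(b) By the same count, changing $(x',o')$ at one site affects at most $k_t$ of the $n$ terms of $F_{t+1}$. So $F_{t+1}$ is $k_t$-Lipschitz in $(x',o')$, and the expression is at most $L_{\mathcal R}+k_tL_{\mathbf P}$.

(c) Run $\sigma$ in $\mathcal P$. Then $\mathbb E\,G_t(x_t,h_t,a_t)=\mathbb E\,F_t(x_t,h_t)$, so the expressions in (b) telescope. Finally, $\rho_t\le H(\rho+1)$. ∎

**Cells.** We use the shifting technique of Hochbaum and Maass (1985). Tile $\mathbb Z^d$ by a grid of cubes of side $\ell$, and call their intersections with $\Lambda$ *cells*. A site $v$ is *$\rho$-deep* if $B(v,\rho)$ lies in its cell. Under a uniformly random shift of the tiling, a site fails to be $\rho$-deep with probability at most $2d\rho/\ell$. Hence, for some shift, at most $2d\rho n/\ell$ sites are not $\rho$-deep.

## B Value Difference Bounds

We first show that the history outside a cell carries little information per site about the cell. We then use the probe to turn this into total variation bounds on small balls. Finally, we replace the decisions of an arbitrary policy by local ones, going backwards in time.

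### B.1 Beliefs Almost Decouple

**Lemma B.1.** *Run a deterministic policy $\pi$ in $\mathcal P$, without the probe. Let $\beta\in(0,1/2]$. Suppose that $L\le\beta$ and that at most $\beta n$ sites are not $1$-deep. Then, for $t\le H$,*
$$\sum_{\text{cells }C}I(x_{t,C};h_t\mid h_{t,C})\le4qHn\sqrt\beta .$$

*Proof.* Write $z_j=(x_j,o_j)$. We generate the environment together with auxiliary variables $\tilde z_j$. Given the past, draw $(\tilde z_j,z_j)$ from an optimal coupling of $\bar{\mathbf P}_{j-1}(\cdot\mid x_{j-1},a_{j-1})$ and $\phi\mathbf P_{j-1}(\cdot\mid s_{j-1},a_{j-1})$. Then draw $s_j$ from its conditional law given $(s_{j-1},a_{j-1},z_j)$. Let $\mu$ be the law of $\omega=(\tilde z_j,z_j)_{1\le j\le t}$.

Define a second law $\nu$ for $\omega$. Actions are again chosen by $\pi$, and at each step the sites proceed independently:

- $\tilde z_{j,v}$ is drawn from the latent kernel at $(x_{j-1},a_{j-1})$ if $v$ is $1$-deep, and uniformly otherwise;
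- $z_{j,v}$ is a copy of $\tilde z_{j,v}$ with probability $1-\beta$, and is uniform otherwise.

We bound $D_{\mathrm{KL}}(\mu\|\nu)$ by the chain rule. Under $\mu$, the law of $\tilde z_j$ given the earlier part of $\omega$ is exactly the latent product kernel. So $\tilde z_j$ contributes at most $2\beta n\log q$. The contribution of $z_j$ is at most its cross-entropy. On average $z_j$ and $\tilde z_j$ differ at no more than $\beta n$ sites, so this cross-entropy is at most $-n\log(1-\beta)+\beta n\log(q^2/\beta)$. Therefore
$$D_{\mathrm{KL}}(\mu\|\nu)\le Hn\beta\,\big(4\log q+2+\log(1/\beta)\big)\le4qHn\sqrt\beta .$$

Conditioning on $h_t$ fixes all actions and observations, and every factor of $\nu(\omega)$ then involves a single cell. Hence $\nu(\omega\mid h_t)=\prod_C\nu_C(\omega_C\mid h_{t,C})$ for some kernels $\nu_C$. It follows that
$$D_{\mathrm{KL}}(\mu\|\nu)\ge\mathbb E\,D_{\mathrm{KL}}\big(\mu(\cdot\mid h_t)\,\|\,\nu(\cdot\mid h_t)\big)\ge\sum_C\mathbb E\,D_{\mathrm{KL}}\big(\mu(\omega_C\mid h_t)\,\|\,\nu_C(\omega_C\mid h_{t,C})\big)\ge\sum_CI(\omega_C;h_t\mid h_{t,C}).$$
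The second inequality is superadditivity against a product measure. The third holds because $\mu(\omega_C\mid h_{t,C})$ minimizes the expected divergence among kernels that read only $h_{t,C}$. Since $x_{t,C}$ is a function of $\omega_C$, the lemma follows. ∎

### B.2 Imitating a Global Decision

This is a form of the pinning argument for subsets of sites and noisy readings.

**Lemma B.2.** *Let $X\in\Sigma^C$, $Z$ and $W$ be finite-valued random variables. Let $Y$ be a $\kappa$-probe reading of $X$, independent of $(Z,W)$ given $X$. Let $(B_v)$ be subsets of $C$ of size at most $k$, with each site in at most $k$ of them. There is a variable $W'$, generated from $(Z,Y)$ and independent randomness, such that the total variation distances $\Delta_v$ between the laws of $(X_{B_v},Z,W)$ and $(X_{B_v},Z,W')$ satisfy*
$$\sum_v\Delta_v^2\le2k\,(3/\kappa^2)^k\,I(X;W\mid Z).$$

*Proof.* Put $J=I(X;W\mid Z)$. Let $U\subseteq C$ contain each site independently with probability $u$. The function $\Psi(u)=\mathbb E_U\,I(W;Y_U\mid Z)$ is a polynomial with values in $[0,J]$ on $[0,1]$. By the chain rule,
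$$\Psi'(u)=\sum_wi_w,\qquad i_w=\mathbb E_U\,I(W;Y_w\mid Z,Y_{U\setminus w}).$$
By the mean value theorem, we can fix $u\in[1/3,2/3]$ with $\sum_wi_w\le3J$. Let $D=(Z,U,Y_U)$, and draw $W'$ from the conditional law of $W$ given $D$.

Fix $B=B_v=\{w_1,\dots,w_m\}$ and let $D_B=(Z,U\setminus B,Y_{U\setminus B})$. The event $U\cap(B\setminus w_j)=\{w_1,\dots,w_{j-1}\}$ has probability at least $3^{1-k}$ and is independent of $U\setminus B$. Hence
$$I(W;Y_B\mid D_B)=\sum_jI(W;Y_{w_j}\mid D_B,Y_{w_1},\dots,Y_{w_{j-1}})\le3^{k-1}\sum_{w\in B}i_w .$$

Draw $W''$ from the conditional law of $W$ given $D_B$. By Pinsker's inequality, the laws of $(Y_B,D_B,W)$ and $(Y_B,D_B,W'')$ are within $\sqrt{I(W;Y_B\mid D_B)/2}$ in total variation. They are obtained from the laws of $(X_B,D_B,W)$ and $(X_B,D_B,W'')$ by applying $\mathcal K$ to at most $k$ coordinates. Each application retains at least a fraction $\kappa$ of the distance, as one sees by fixing the other coordinates. So the latter two laws are within
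$$\epsilon=\kappa^{-k}\sqrt{I(W;Y_B\mid D_B)/2}.$$

The rest of $D$ is generated from $X_B$ in the same way in both cases. Hence the laws of $(X_B,D,W)$ and $(X_B,D,W'')$ are also within $\epsilon$.

Both $W'$ and $W''$ are generated from $D$ alone. So the distance between $(X_B,D,W'')$ and $(X_B,D,W')$ equals that between $(D,W'')$ and $(D,W')$. This is at most $\epsilon$, because $(D,W')$ has the law of $(D,W)$. Therefore
$$\Delta_v^2\le4\epsilon^2\le2\kappa^{-2k}3^{k-1}\sum_{w\in B_v}i_w .$$
Summing over $v$ gives the claim. ∎

### B.3 Proof of Theorem 3.2

Let $M=\lceil6qH/(\kappa\eta)\rceil^6$. In the recursion (1), choose
$$\ell_t=2d\rho_tM^{k_t},\qquad\beta_t=M^{-k_t},\qquad\rho=\ell_0 .$$
Then $\ell_t\le\rho$ and $\beta_t\ge\beta_0$ for all $t$.

**Part 1: Size of the parameters.** Let $c=d\log_2(18dM)$. Since $2\rho_{t-1}+1\le9d\rho_tM^{k_t}$ and $\rho_t\le2^{k_t}$, we have $k_{t-1}\le2^{ck_t}$, including for $t=0$. So $m_t=2ck_t$ satisfies $m_{t-1}\le2^{m_t}$. For a suitable $c_d$, this gives
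$$2^{2ck_0}\le\mathrm{tow}_H(2c\,3^d)\le T .$$
In particular $\rho\le k_{-1}\le T$ and $L\le\beta_0$. Using $2H^{d+1}/\eta\le2^c$, we also get
$$\frac{2H}{\eta}(2H(\rho+1)+1)^d\le\frac{2H^{d+1}}{\eta}\,k_{-1}\le2^{c+ck_0}\le T .$$
Claim 1 now follows from Lemma A.1(c).

**Part 2: Replacing one decision.** Fix a deterministic policy $\pi$ without the probe. All expectations below are for $\pi$ run in $\mathcal P$. We construct $\sigma_{H-1},\dots,\sigma_0$ in this order.

Suppose the rules after time $t$ are fixed, so that $G_t$ is defined. Write $k=k_t$ and $\beta=\beta_t$. Choose cells of side $\ell_t$ such that at most $\beta n$ sites are not $\rho_t$-deep. In each cell $C$, let $\sigma_t$ play a maximizer over $a\in A^C$ of
$$\sum_{v\in C\ \rho_t\text{-deep}}\mathbb E\big[g_{t,v}(x_t,h_t,a)\mid h_{t,C},y_{t,C}\big].$$
Ties are broken in a fixed order, and a fixed action is played on cell histories of probability zero. This rule has radius $\ell_t$.

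Apply Lemma B.2 with $X=x_{t,C}$, $Z=h_{t,C}$, $W=a_{t,C}$, and the balls $B(v,\rho_t)$ around the deep sites of $C$. Playing $W'$ in place of $W$ changes $\mathbb E\,g_{t,v}$ by at most $\Delta_v$ at each deep site. On the sum over these sites, $\sigma_t$ does at least as well as $W'$. Every other site contributes a difference of at most $1$.

Since $W$ is a function of $h_t$, Lemma B.1 bounds the sum of $I(X;W\mid Z)$ over all cells. By Cauchy–Schwarz,
$$\mathbb E\,G_t(x_t,h_t,a_t)-\mathbb E\,F_t(x_t,h_t)\le\beta+\frac1n\sum_v\Delta_v\le\beta+\Big(8qHk\,(3/\kappa^2)^k\sqrt\beta\Big)^{1/2}.\tag{2}$$
The quantity in the large parentheses is at most $\big(48qH/(\kappa^2\sqrt M)\big)^k\le\eta^2/(4H^2)$.

**Part 3: Summing over time.** Let
$$S_t=\mathbb E\Big[(1-\gamma)\sum_{j<t}\gamma^j\mathcal R_j(s_j,a_j)+F_t(x_t,h_t)\Big].$$
Then $S_0=\bar V_H(\sigma)$ and $S_H=V_H(\pi)$. By Lemma A.1(b), inequality (2) and $L\le\beta_t$,
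$$S_{t+1}-S_t\le3k_t\beta_t+\frac{\eta}{2H}\le\frac6M+\frac\eta{2H}\le\frac\eta H .$$
So $\bar V_H(\sigma)\ge V_H(\pi)-\eta$ with $\sigma\in\Pi_\rho$. Taking the supremum over $\pi$ proves Claim 2. ∎

### B.4 Proof of Theorem 3.1

Adding a radar of rate $p$ to both models preserves locality and enlarges $q$ to at most $q(q+1)$. It does not increase $L$, because the two sides of a coupling can use the same mask.

Apply Theorem 3.2 to the enlarged models, with a radar probe of rate $\delta$ and $\eta=\delta=\gamma^H$. Then $T\le\mathrm{tow}_H(c'H)$ for some $c'=c'(d,q,\gamma)$. The two radars can be simulated from a single radar of rate $\min(1,p+\delta)$. Extend the optimal values by constants beyond $p=1$. If $L\le1/T$, then Claim 2 gives
$$V^\star(p)\le\bar V^\star(p+\delta)+2\gamma^H .$$
Next apply Claim 2 with the latent model as its own environment, and transfer the resulting policies by Claim 1. This gives
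$$\bar V^\star(p)\le V^\star(p+\delta)+3\gamma^H .$$
A nondecreasing function $f$ with values in $[0,1]$ satisfies $\int_0^1(f(p+\delta)-f(p))\,dp\le\delta$. Hence $\int_0^1|V^\star-\bar V^\star|\,dp\le5\gamma^H$.

Take $H=\lambda-\log^*(c'\lambda)-1$, which is at least $\lambda-\log^*\lambda-O(1)$. Then $T\le\mathrm{tow}(\lambda)\le1/L$, as required. If this $H$ is less than $1$, the theorem holds by enlarging $c$. If $L=0$, let $H\to\infty$. ∎

## C Building the Tower: Proof of Theorem 3.3

We hide one bit in a strip of width $w$ and length $2^w$, so that the radar is unlikely to find it. An agent who knows this bit can unlock the bits of all the smaller strips that cross the strip. An agent who does not know it fails to unlock each of them with probability one half. Arithmetic on bits is over $\mathbb F_2$.

### C.1 Two Crossing Codes

For a rectangle $R$ of sites, let $\hat R$ consist of its sites and the centers of its unit squares. Each site *stores* itself, the center to its upper right, and the nearest-neighbor links to its right and above it, when these exist.

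The *star* of a link of $R$ is the set of points of $\hat R$ at Euclidean distance $1/2$ from the midpoint of the link. It consists of the two endpoints and at most two centers. The *check* of $u\in\mathbb F_2^{\hat R}$ at a link is the sum of $u$ over the star.

A *horizontal codeword* has zero checks at all horizontal links. Its *flux* is its sum over the sites of the first column. Vertical codewords and their flux are defined by exchanging the axes. We recall some standard facts about the surface code, with proofs.

**Lemma C.1.** *The following statements hold, and they also hold with the axes exchanged.*

(a) *The restriction of a horizontal codeword to consecutive full columns is a horizontal codeword with the same flux.*

(b) *If $u$ is a horizontal codeword and $u'$ a vertical one, then $\langle u,u'\rangle=\mathrm{flux}(u)\,\mathrm{flux}(u')$.*

(c) *For every self-avoiding nearest-neighbor path from the first column to the last, there is a horizontal codeword of flux $1$ whose support is stored on the path.*

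*Proof.* (a) Sum the checks between two adjacent columns. Each center occurs twice, so the two columns have the same sum. The stars of the remaining horizontal links are unchanged by the restriction.

(b) A horizontal star and a vertical star share zero or two points. So each horizontal star is a vertical codeword of flux $0$, and it is orthogonal to $u$. By adding such stars from right to left, we may assume that $u'$ vanishes on all sites outside the first column. The vertical checks, read from right to left, then force $u'$ to vanish on all centers and to be constant on the first column. This constant is $\mathrm{flux}(u')$, which gives the identity.

(c) Stop the path when it first reaches the last column. Put a $1$ on its starting site, on the right endpoint of each horizontal step, and on the center immediately to the right of each vertical step. These points are stored on the path. The check at the link to the right of a site counts the steps incident to that site, plus one at the starting site, so it is even. The first column contains a single $1$. ∎

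### C.2 The Models

Let $w_k=\mathrm{tow}(k)$. A *block of level $k$* is a rectangle of width $w_k$ and length $w_{k+1}$. Its checks and codewords are those in the direction of its length. The set $\Lambda$ is one block of level $K$. For $k\ge1$, each block of level $k$ is cut into $w_{k+1}/w_{k-1}$ slices of $w_{k-1}$ consecutive cross-sections. These slices are the blocks of level $k-1$, and their direction is perpendicular to that of their parent. A block of level $0$ has two sites and the codewords $00$ and $11$.

For $0\le k\le K$, let $u^k$ assign independent uniform bits to the points of $\hat R$, for all blocks $R$ of level $k$. Let $\xi^k$ do the same for the links inside these blocks. Put $u^{K+1}=u^{-1}=\xi^{-1}=0$, and let $t_k=K+1-k$. For $-1\le k\le K$, the state at time $t_k$ is
$$(u^{k+1},u^k,\xi^k).$$
The variables $(u^k,\xi^k)$ are drawn in the transition into time $t_k$. At all other times the state is zero. Each site stores at most six bits.

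An action has two bits per site, read as a vector $\alpha$ on the sites and centers. Let $0\le k\le K$, and let $v$ be a site in the level-$k$ block $R$. In the transition out of time $t_k$, this site shows:

1. the bits of $u^{k+1}$ stored at $v$;
2. the check of $u^k$ at the lengthwise link of $R$ stored at $v$, if there is one;
3. a bit $m_v$.

For $k<K$, the last bit is
$$m_v=\langle u^{k+1}+\alpha,\,u^k\rangle_v+\sum_{e\ni v}\xi^k_e ,$$
where $\langle\cdot,\cdot\rangle_v$ sums over the points of $\hat R$ stored at $v$.

For $k=K$, we set $m_v=0$ outside the first cross-section of $\Lambda$. On that cross-section, $m_v$ is a fresh fair coin in $\bar{\mathcal P}$, and it is $u^K(v)+\theta_v$ in $\mathcal P^\theta$. Here $\theta\in\mathbb F_2^{w_K}$.

The other transitions show nothing. The only reward is paid at time $t_{-1}=K+2$. It is the fraction of sites $v$ with $\alpha(v)=u^0(v)$.

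All these models are local, and we take $\phi$ to be the identity. Their kernels differ at only $w_K$ of the $n=w_Kw_{K+1}$ sites, so $L\le1/w_{K+1}$. A uniformly random $\theta$ turns $\mathcal P^\theta$ into $\bar{\mathcal P}$. Hence $\bar V(\pi)=\operatorname{avg}_\theta V^\theta(\pi)$ for every policy $\pi$.

### C.3 The Informed Agent

Say that the agent *holds* level $k$ if it knows a vector $\alpha$ such that $u^k+\alpha$ is a codeword of flux $1$ on every block of that level. In $\mathcal P^\theta$, the agent holds level $K$ at time $t_K+1$, since it then knows the checks of $u^K$ and its first cross-section.

Suppose the agent holds level $k+1$ at time $t_k$, and plays the corresponding $\alpha$. Consider a block $R$ of level $k$, and let $c$ be the restriction of $u^{k+1}+\alpha$ to $\hat R$. The agent learns $c$ and the checks of $u^k$. It also learns
$$\sum_{v\in R}m_v=\langle c,u^k\rangle,$$
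since every $\xi^k_e$ occurs twice in the sum.

The agent now picks any $\alpha'$ with the same checks as $u^k$. By Lemma C.1(a,b), the codeword $u^k+\alpha'$ has flux $\langle c,u^k\rangle+\langle c,\alpha'\rangle$, which the agent knows. After adding a codeword of flux $1$ to $\alpha'$ where necessary, it holds level $k$ at time $t_k+1$.

Holding level $0$ determines $u^0$. So $V^\star=(1-\gamma)\gamma^{K+2}$, for every $\theta$ and every radar rate.

### C.4 The Uninformed Agent

Consider $\bar{\mathcal P}$ with a radar of rate $p\le1/64$. Fix a site $v$, and let $R_k$ be the block of level $k$ that contains it.

**Clean paths.** Call a site of $R_k$ *clean* if the radar misses it at times $t_k$ and $t_k+1$. We use planar duality for site percolation (Kesten, 1982): if no nearest-neighbor path of clean sites crosses a rectangle lengthwise, then a path of unclean sites, with diagonal steps allowed, crosses it widthwise. In $R_k$ this has probability at most
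$$w_{k+1}\,8^{w_k-1}(2p)^{w_k}=\tfrac18(32p)^{w_k}\le\tfrac18\,2^{-w_k}.$$
So, with probability at least $7/8$, every $R_k$ has a clean self-avoiding lengthwise crossing $\Gamma_k$.

Fix such radar masks, and fix the randomness of the policy. Let $c_k$ be the codeword that Lemma C.1(c) associates with $\Gamma_k$. By Lemma C.1(a,b),
$$\langle c_k,c_{k-1}\rangle=1\qquad(1\le k\le K).\tag{3}$$
The trajectory is now a function of uniform bits, namely the $u^k$, the $\xi^k$ and the fair coins. Let $\alpha^k$ be the action at time $t_k$. For $0\le k\le K$, define the event
$$\mathcal E_k=\big\{\langle u^{j+1}+\alpha^j,c_j\rangle=0\text{ for all }k\le j<K\big\}.$$

**An invisible flip.** We define a map $\Phi_k$ on $\mathcal E_k$. It adds $c_k$ to $u^k$, adds a vector $\zeta$ to $\xi^k$, and leaves the other random bits alone. If $k=K$, take $\zeta=0$. Otherwise let $\zeta$ be the vector supported on the links of $\Gamma_k$ such that
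$$\sum_{e\ni v'}\zeta_e=\langle u^{k+1}+\alpha^k,c_k\rangle_{v'}\qquad\text{for all sites }v'\text{ of }\Gamma_k .$$
On $\mathcal E_k$ the right-hand sides sum to zero. Since $\Gamma_k$ is a path, $\zeta$ exists and is unique.

The history up to time $t_k$ depends on $(u^k,\xi^k)$ only through the radar, which misses $\Gamma_k$. So $\Phi_k$ preserves $\alpha^j$ and $u^{j+1}$ for all $j\ge k$. It therefore preserves $\mathcal E_k$ and $\zeta$, and it is a measure-preserving involution of $\mathcal E_k$.

The map also preserves everything observed at time $t_k+1$. The bits of $u^{k+1}$ are untouched, the checks of $c_k$ vanish, $\zeta$ cancels the change in each $m_{v'}$, and the radar again misses $\Gamma_k$. Hence $\Phi_k$ preserves the next action $\alpha^{k-1}$.

**The value gap.** For $k\ge1$, identity (3) shows that $\Phi_k$ flips $\langle u^k+\alpha^{k-1},c_{k-1}\rangle$. So $\Pr(\mathcal E_{k-1})=\Pr(\mathcal E_k)/2$, and $\Pr(\mathcal E_0)=2^{-K}$. On $\mathcal E_0$, the map $\Phi_0$ flips $u^0(v)$ and preserves the final guess $\alpha^{-1}$. The guess at $v$ is therefore wrong with probability at least $\frac78\,2^{-K-1}\ge2^{-K-2}$. Averaging over $v$ gives $\bar V(\pi)\le V^\star-g$.

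**The radius.** All rewards are paid before $H=K+3$. If $\sigma\in\Pi_\rho$ has $V^\theta(\sigma)\ge V^\star-g/2$, then Lemma A.1(c) gives
$$g/2\le\frac{2H\,(2H(\rho+1)+1)^2}{\mathrm{tow}(K+1)} .$$
This is the stated bound on $\rho$. ∎

## D Proofs for Section 4

### D.1 Proof of Corollary 4.1

Take $\rho$ and $T$ from Theorem 3.2.

**Learning.** Run $N$ episodes with independent uniform actions. The *context* of $(t,v)$ is $(x_t,a_t)$ restricted to $B(v,1)$. Define the latent kernel at $(t,v)$ as the empirical law of $(x_{t+1,v},o_{t+1,v})$ given the context, arbitrarily on unseen contexts.

Let $e_{t,v}$ be the total variation error of this kernel, averaged over the contexts generated by uniform actions. It is at most twice the total variation error of the empirical joint law of context and outcome. That law has at most $q^{2\cdot3^d+2}$ atoms, so $\mathbb E\,e_{t,v}\le q^{3^d+1}/\sqrt N$.

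Realize the dynamics with independent random seeds, one for each site and time. A context is a function of the seeds and of at most $D=H(2H+1)^d$ action coordinates. Take a union bound over the values of these coordinates. It shows that the probability of a context under any policy is at most $q^D$ times its probability under uniform actions. Coupling site by site then gives
$$\mathbb E\,L\le\frac{Hq^{D+3^d+1}}{\sqrt N}.$$
By Markov's inequality, $L\le1/T$ with probability at least $1-\zeta$ for some $N$ independent of $n$.

**Planning.** By the proof of Lemma A.1(a), $\bar V_H(\sigma)$ is an average of $n$ terms in $[0,1]$. The term of site $v$ depends only on the rules of the sites within distance $\rho'=H(\rho+1)$. Each site has a bounded number of possible rules.

Choose cells of side $\lceil2d\rho'/\eta\rceil$ such that at most $\eta n$ sites are not $\rho'$-deep. In each cell, maximize the sum of the deep terms by exhaustive search. This takes $O(n)$ operations and maximizes $\bar V_H$ over $\Pi_\rho$ up to $\eta$. Theorem 3.2 concludes the proof. ∎

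### D.2 Proof of Theorem 4.2

Use cubes $\{1,\dots,\ell\}^d$ with $b$ dividing $\ell$, shifted by multiples of $b$. Averaging over these shifts gives a tiling in which at most a fraction $d(2\rho+b)/\ell$ of the sites are not $\rho$-deep. Let $C^+$ be the set of sites within distance $1$ of the cell $C$. Every site of $C^+\setminus C$ is a wall site.

Let $L\le\epsilon\le1/2$ with $\epsilon>0$. In the proof of Lemma B.1, use the resampling probability $\epsilon$, and let *every* site draw $\tilde z_{j,v}$ from its latent kernel under $\nu$. The states of neighbors outside the cell are read from their observations, or from the known initial state.

The variables $\tilde z_j$ now contribute nothing to the divergence. Given $h_t$, the law $\nu$ still factorizes over cells, and the factor of $C$ reads only $h_{t,C^+}$. The same proof therefore gives
$$\sum_CI(x_{t,C};h_t\mid h_{t,C^+})\le4qHn\sqrt\epsilon .$$

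In Part 2 of Appendix B.3, condition on $h_{t,C^+}$ in place of $(h_{t,C},y_{t,C})$. The resulting rule still has radius $\ell_t$. In place of Lemma B.2, draw $W'$ from the law of $a_{t,C}$ given $h_{t,C^+}$. Pinsker's inequality gives $2\Delta_v^2\le I(x_{t,C};h_t\mid h_{t,C^+})$ for each of the at most $\ell_t^d$ deep sites of $C$. Part 3 then becomes
$$S_{t+1}-S_t\le2k_t\epsilon+\frac{d(2\rho_t+b)}{\ell_t}+\big(2qH\ell_t^{\,d}\sqrt\epsilon\big)^{1/2}.$$

Let $\ell_t$ be the least multiple of $b$ for which the middle term is at most $\eta/(2H)$. By (1), $\rho_t+b$ grows by a factor $O(dH/\eta)$ at each step backwards. So $\rho=\ell_0\le b\,(O(dH/\eta))^H$.

Finally take $\epsilon=1/T$, with $c_d$ large enough. The other two terms then sum to at most $\eta/(2H)$, which proves Claim 2. The bound of Lemma A.1(c) is at most $\eta$, which proves Claim 1. ∎

## E Two Counterexamples

**No sensing.** On a line of $n$ sites, draw uniform bits, show the parities of all neighboring pairs, and reward the fraction of bits guessed correctly. The environment also shows the first bit, and the latent model does not. Both models are local and $L\le1/n$. At $p=0$, the optimal expected final rewards are $1$ and $1/2$. This is a noiseless form of the symmetry breaking studied by Rebeschini and van Handel (2015b).

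**No locality.** For some $c>0$ and all large $n$, there are binary linear codes $C_0\subset C$ of length $n$, with $C_0$ of index $2$ in $C$, such that $C$ and $C_0^\perp$ have distance at least $cn$. Random codes of rate about $1/2$ have these properties by a union bound.

Draw $x$ uniformly from $C$. The agent names one of the two cosets of $C_0$ in $C$, and earns the distance from $x$ to the other coset. This reward is $1$-Lipschitz in $x$. It equals a fixed number $r\ge c$ for a correct answer and $0$ otherwise.

The environment shows the correct answer at one site, and the latent model shows nothing, so $L\le1/n$. For $p\le c/2$, the radar sees fewer than $cn$ sites with probability $1-o(1)$, and any such set of bits is uniform under both cosets. The optimal expected final rewards therefore differ by at least $c/2-o(1)$ throughout this range of $p$.
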